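# Counting the Extreme Points in Complex Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a best complex polynomial approximation of degree $n$ has at least $n+2$ extreme points. Strong uniqueness needs at least $2n+3$, and so does Tang's theorem on quadratic convergence of the complex Remez algorithm. We prove that on the unit disk the number is $n+o(n)$, as $n\to\infty$ through all degrees, for three classes: almost every function analytic in a given larger disk, every function with radius of convergence $R>1$ and a branch point on $|z|=R$, and every entire function with regularly decaying Taylor coefficients. Along a subsequence of degrees, the same count holds for every nonpolynomial function analytic on a piecewise analytic arc, or on a closed piecewise analytic Jordan domain with a corner of interior angle in $(2\pi/3,2\pi)\setminus\{\pi\}$. In all these cases the whole extreme set is asymptotically distributed according to the equilibrium measure.

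## 1. Introduction

At how many points does the error of a best complex polynomial approximation attain its maximum modulus? Call this number $m_n$, where $n$ is the degree. It is always at least $n+2$, and it governs

1. strong uniqueness of the best approximation, which requires $m_n\ge 2n+3$ (cf. [2], [6]),
2. Tang's quadratic convergence theorem for the complex Remez algorithm [14], which assumes the *nondegeneracy* $m_n=2n+3$, and
3. the size $2n+3-m_n$ of the Newton system in Tang's extension of that algorithm to degenerate problems.

Blatt [2] proved, under a restriction on isolated points, that nondegenerate problems are dense among continuous functions. Tang nevertheless found most of his analytic examples to be degenerate. He announced that Blatt's theorem fails for analytic functions, and he left open how often degeneracy occurs and why [14, Sections 1 and 6.2].

The general results on extreme points give information from below. Following Kadec's theorem for an interval [9], Kroó [10] and Kroó and Saff [11] proved density theorems in the plane. Blatt, Saff and Totik [4] showed that, along a subsequence of degrees, suitably selected sets of $n+2$ extreme points approach the equilibrium distribution. These theorems do not limit the number of remaining points. For the Chebyshev polynomials of an analytic arc, Buchecker, Eichinger, Rubin and Wennman [5] recently obtained asymptotics from nearly optimal dual measures on $n+1$ points. We know of no earlier asymptotic count for a general class of transcendental functions on the disk. The obstacle there is near circularity [15]: the modulus of the error can be constant to exponential accuracy, so the extreme points are decided by an exponentially small remainder.

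We prove that $m_n/n\to1$ on the disk for almost every function analytic in a larger disk, for functions with a branch point on a circle of convergence of radius greater than 1, and for entire functions with regularly decaying coefficients. The last class contains $e^z$, $\sin z$, $\cos z$ and the Voigt-profile function of [14]. For these functions nondegeneracy occurs at only finitely many degrees, and the deficiency $2n+3-m_n$ is asymptotically as large as it can be.

The proof also identifies a cause. A surplus of extreme points proportional to $n$ forces the error to be exponentially *more* circular than the radius of analyticity accounts for, and none of these functions permits that.

Sections 2 and 3 set up the problem and its dual. Section 4 treats the simpler cases of arcs and of domains with a sufficiently wide corner. Section 5 connects surplus extreme points with circularity, and Section 6 proves the main theorem. Section 7 discusses the assumptions and the cases left open. Section 8 returns to the Remez algorithm.

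## 2. Formulation

Let $K$ be a Jordan arc or a closed Jordan domain. We assume that $\Gamma=\partial K$ consists of finitely many *edges* $\gamma([0,1])$ meeting only at endpoints, where each $\gamma$ is holomorphic and injective near $[0,1]$.

Let $\Phi$ map the exterior of $K$ conformally onto $|w|>1$, with $\Phi(\infty)=\infty$. Put $G=\log|\Phi|$ outside $K$ and $G=0$ on $K$. Then $G$ is continuous and subharmonic, and its Riesz measure $\Delta G/2\pi$ is the equilibrium measure $\mu_K$. We write $\|\cdot\|$ for the maximum norm on $K$ and $\|\cdot\|_r$ for that on $\Gamma_r=\{|\Phi|=r\}$. The polynomials of degree at most $n$ form the space $\mathcal P_n$.

Let $n$ run through an infinite set of integers, and let $f_n\notin\mathcal P_n$ be analytic on $K$. Usually $f_n$ is a fixed function $f$. If $p_n\in\mathcal P_n$ is the best approximation, define
$$h_n=\|f_n-p_n\|,\qquad E_n=\frac{f_n-p_n}{h_n},\qquad A_n=\{z\in\Gamma:|E_n(z)|=1\},\qquad m_n=\#A_n .$$
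We call the sequence of problems **maximally degenerate** if
$$\frac{m_n}{n}\to1\qquad\text{and}\qquad\frac1{m_n}\sum_{z\in A_n}\delta_z\to\mu_K\quad\text{weakly}.\tag{1}$$

The notation $x_n\lesssim y_n$ means $x_n\le e^{o(n)}y_n$, and $x_n\approx y_n$ means that this holds in both directions. We use the following assumption.

**Regularity.** For some $r>1$, every $f_n$ is analytic on and inside $\Gamma_r$, and $\|E_n\|_r\lesssim r^n$.

By the maximum principle, regularity gives $|E_n|\lesssim e^{nG}$ uniformly inside $\Gamma_r$. The Bernstein–Walsh inequality $|q|\le\|q\|e^{kG}$, $q\in\mathcal P_k$, shows that $f_n=z^{n+1}$ is regular.

For a fixed $f$, let $R\in(1,\infty]$ be maximal such that $f$ is analytic inside $\Gamma_R$. Then $\limsup h_n^{1/n}=1/R$ [16], and summing the differences $p_{k+1}-p_k$ gives
$$\|f-p_n\|_r\le2\sum_{k\ge n}h_kr^{k+1},\qquad1<r<R.\tag{2}$$
If $r<r'<R$, infinitely many $n$ satisfy $h_nr'^{\,n}=\max_{k\ge n}h_kr'^{\,k}$. Thus *every nonpolynomial $f$ analytic on $K$ is regular along a subsequence*. If $R<\infty$ and $h_n\approx R^{-n}$, the full sequence is regular.

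We need three standard facts about subharmonic functions.

**(P1)** [7, Theorem 4.1.9] Let $u_n$ be subharmonic and locally uniformly bounded above on a connected domain. A subsequence tends either to $-\infty$ locally uniformly, or to a subharmonic $u$ in $L^1_{\rm loc}$ and almost everywhere. In the second case the Riesz measures converge vaguely, and $\limsup\max_Lu_n\le\max_Lu$ for compact $L$. In particular, if $u_n\le o(1)$ locally uniformly and $\max_Lu_n\to0$ for one compact $L$, then $u_n\to0$ in $L^1_{\rm loc}$.

**(P2)** Let $u<0$ be subharmonic in a sector $0<|t|<\tau$, $|\arg t|<\beta$, taken on the logarithmic surface if $\beta>\pi$. In each narrower sector, $u(t)\le-c'|t|^{\pi/(2\beta)}$ for small $t$ and some $c'>0$. This is Hopf's lemma in the variable $t^{\pi/(2\beta)}$.

**(P3)** Let $u$ be subharmonic near 0, with $u(0)\ge0$ and $u(t)\le C|t|^\kappa$. If $\kappa'<\kappa$ and $c'>0$, then $u(t)\le-c'|t|^{\kappa'}$ cannot hold almost everywhere in a sector with vertex 0. Otherwise the mean of $u$ over a small disk would be negative.

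A *limit* will always be a subsequential limit as in (P1), with $-\infty$ allowed. We pass to subsequences without changing notation.

**Branch points.** Suppose $R<\infty$, and regard $f$ as a function of $w=\Phi(z)$. We call $w_0$, with $|w_0|=R$, a *branch point* if $f$ continues analytically from $|w|<R$ to an overlapping sector
$$\Sigma=\{w=w_0(1-t):\ 0<|t|<\tau,\ |\arg t|<\pi+\beta\},\qquad 0<\beta<\pi/2,$$
for some small $\tau$ and $\beta$, and if its two values $f_+,f_-$ on the overlap are not identical. Algebraic and logarithmic branch points qualify. Nothing is assumed about the rest of $\Gamma_R$. The part of $\Sigma$ over $|w|<R$ has $|\arg t|<\pi/2$ and carries the original $f$.

**LEMMA 1.** *If $f$ has a branch point on $\Gamma_R$, then $h_n\approx R^{-n}$, and $|E_n|\lesssim|w|^n$ locally uniformly on $\Sigma$.*

*Proof.* We have $h_n\lesssim R^{-n}$, so (2) gives $\|f-p_n\|_r\lesssim(r/R)^n$ for $r<R$. Hence $\|p_n\|_r=O(1)$, and $|p_n|=O(|w/r|^n)$ for $|w|\ge r$. Letting $r\to R$, we obtain $|f-p_n|\lesssim|w/R|^n$ locally uniformly on $\Sigma$ and on $1<|w|<R$.

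Suppose that $h_n\le R_1^{-n}$ along a subsequence, where $R_1>R$. Let $y\le0$ be a limit of $n^{-1}\log|f-p_n|-\log|w/R|$. The three circles theorem gives $y<0$ over $|w|<R$, and hence $y<0$ throughout $\Sigma$.

By (P2), $y\le-c'|t|^\kappa$ for small $t$ with $|\arg t|\le\pi+\beta/2$, where $\kappa<1$. Since $\log|w/R|\le|t|$, both branches of $f-p_n$ tend to zero on an open part of the overlap. Thus $f_+=f_-$, a contradiction. ∎

## 3. The Dual Problem

Best approximations are characterized [12] by the existence of a probability measure $\mu_n$ on $A_n$ such that
$$\int q\,\overline{E_n}\,d\mu_n=0\qquad\text{for all }q\in\mathcal P_n.\tag{3}$$
This measure solves Problem D of [14]. The next lemma collects its consequences. Part (c), and the use of Fekete subsets in its proof, adapt the theorem of [4].

**LEMMA 2.** *For a regular sequence the following hold.*

(a) *If $\liminf r_n>1$ and $f_n$ is analytic on and inside $\Gamma_{r_n}$, then $\|E_n\|_{r_n}\gtrsim r_n^n$. Moreover, $n^{-1}\log|E_n|\to G$ in $L^1_{\rm loc}$ between $\Gamma$ and $\Gamma_r$.*

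(b) *Uniformly for $Q\in\mathcal P_{n+1}$, we have $\|Q\|\lesssim\int|Q|\,d\mu_n$.*

(c) *There are polynomials $\omega_n$ of degree $n+1$, with simple zeros in $A_n$, whose normalized zero counting measures tend to $\mu_K$. They satisfy $\|\omega_n\|\lesssim1$ and $n^{-1}\log|\omega_n|\to G$ in $L^1_{\rm loc}(\mathbb C)$. On closed sets disjoint from $\Gamma$, $|\omega_n|\approx e^{(n+1)G}$ uniformly.*

*Proof.* Put
$$H_n(z)=\int\frac{\overline{E_n(\zeta)}}{z-\zeta}\,d\mu_n(\zeta).$$
By (3), $H_n=O(z^{-n-2})$ at infinity. For every $s>1$ the maximum principle therefore gives
$$|H_n|\le\frac{(s/|\Phi|)^{n+2}}{\operatorname{dist}(\Gamma_s,K)}\qquad\text{where }|\Phi|\ge s .$$
Cauchy's formula gives
$$\frac1{2\pi i}\oint_{\Gamma_{r_n}}E_nH_n\,dz=\int|E_n|^2d\mu_n=1,$$
and the contour has length $O(r_n)$. Letting $s\to1$ proves the lower bound in (a), and (P1) gives the rest of (a). The same identity and regularity show that $\|H_n\|_r\gtrsim r^{-n}$. Hence $n^{-1}\log|H_n|\to-G$ in $L^1_{\rm loc}(\mathbb C\setminus K)$.

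If $Q\in\mathcal P_{n+1}$, then $(Q(z)-Q(\zeta))/(z-\zeta)$ has degree at most $n$ in $\zeta$. By (3),
$$|Q(z)H_n(z)|\le\frac{\int|Q|\,d\mu_n}{\operatorname{dist}(z,K)}.$$
Take logarithms and average over disks of fixed small radius centered on $\Gamma_s$. Since $\log|Q|$ is subharmonic and $G$ is harmonic there, $\|Q\|_s\lesssim s^n\int|Q|\,d\mu_n$ uniformly in $Q$. Letting $s\to1$ proves (b).

By (b), $A_n$ has at least $n+2$ points. Choose $z_0,\dots,z_{n+1}\in A_n$ maximizing the modulus of the Vandermonde determinant, and put $Q_j(z)=\prod_{i\ne j}(z-z_i)$. Then $|Q_j|\le|Q_j(z_j)|$ on $A_n$. The monic Chebyshev polynomial $T$ of degree $n+1$ satisfies
$$\sum_j\frac{T(z_j)}{Q_j(z_j)}=1,\qquad\|T\|\approx(\operatorname{cap}K)^n.$$
Thus $|Q_j(z_j)|\le(n+2)\|T\|$ for some $j$. By (b), $\omega_n=Q_j/(\operatorname{cap}K)^{n+1}$ has $\|\omega_n\|\lesssim1$.

We now use the theorem of Blatt, Saff and Simkani [3]: if monic polynomials of degree $n$ have norms $\lesssim(\operatorname{cap}K)^n$ and $o(n)$ zeros on each compact subset of the interior of $K$, their normalized zero counting measures tend to $\mu_K$. Our zeros lie on $\Gamma$, so it applies. Taking logarithmic potentials gives the remaining assertions. ∎

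By (c), a regular sequence is maximally degenerate as soon as $\limsup m_n/n\le1$.

## 4. Arcs and Corners

**THEOREM 1.** *Let $K$ be a piecewise analytic arc, or a piecewise analytic Jordan domain with at least one corner of interior angle $\alpha\in(2\pi/3,2\pi)\setminus\{\pi\}$. Then every regular sequence is maximally degenerate. In particular, (1) holds along a subsequence for every nonpolynomial $f$ analytic on $K$, and through all degrees if $f$ has a branch point on $\Gamma_R$.*

*Proof.* Let $u$ be a limit of $n^{-1}\log|E_n|$ inside $\Gamma_r$. Then $u\le G$, with equality outside $K$ by Lemma 2. Upper semicontinuity gives $u=0$ on $\Gamma$. Either $u=G$ everywhere, or $K$ has an interior and $u<0$ throughout it.

For an edge $\gamma$, write $u^\gamma(t)=u(\gamma(t))+u(\gamma(\bar t))$, and define $G^\gamma$ likewise. Near $[0,1]$, consider the holomorphic functions
$$F_n(t)=1-E_n(\gamma(t))\,\overline{E_n(\gamma(\bar t))}.$$
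They are nonnegative on $[0,1]$, so each extreme point in $\gamma((0,1))$ gives a zero of order at least two. A limit $v$ of $n^{-1}\log|F_n|$ satisfies
$$v\le\max(u^\gamma,0)\le G^\gamma,\qquad v=u^\gamma\ \text{ a.e. where }u^\gamma>0.\tag{4}$$

*Step 1: the count when $u=G$.* Near $(0,1)$ we have $G^\gamma>0$ off the real axis, so $v=G^\gamma$ there. The Riesz measure of $v$ thus gives $(0,1)$ the mass $2\mu_K(\gamma((0,1)))$. It has no atoms at the endpoints, because $v(0),v(1)\ge0$ by upper semicontinuity. Therefore $F_n$ has at most $2n\mu_K(\gamma((0,1)))+o(n)$ zeros on $[0,1]$. Summing over the edges gives $m_n\le n+o(n)$.

This settles arcs. For a domain it remains to prove that $u=G$. Choose $\gamma$ so that $\gamma(0)$ is the given corner. Near 0, the function $G\circ\gamma$ vanishes on a sector of opening arbitrarily close to $\alpha$. Comparison with a positive harmonic function, homogeneous of degree $\kappa$, on the complementary sector gives
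$$G(\gamma(t))\le C|t|^\kappa\qquad\text{for each }0<\kappa<\frac{\pi}{2\pi-\alpha}.\tag{5}$$

*Step 2: $\alpha>\pi$.* This is the familiar inward-corner argument (cf. [13]). We can take $\kappa>1$ in (5). If $u<0$ inside $K$, then (P2) gives $u(\gamma(t))\le-c'|t|^{\kappa'}$ in a sector, with $\kappa'<1$. This contradicts (P3).

*Step 3: $2\pi/3<\alpha<\pi$.* Here $\pi/(2\alpha)<\pi/(2\pi-\alpha)$. Choose $\beta<\alpha$, and $\kappa$ as in (5), with $\pi/(2\beta)<\kappa$. In a small sector about the negative axis, both $\gamma(t)$ and $\gamma(\bar t)$ lie outside $K$. By (4), $v>0$ there, so $v(0)\ge0$.

For small $\tau$, the image of $S=\{0<|t|<\tau,\ |\arg t|<\beta\}$ meets $\Gamma$ only in $\gamma((0,\tau))$. Hence
$$\frac{F_n(t)}{\omega_n(\gamma(t))\,\overline{\omega_n(\gamma(\bar t))}}$$
is holomorphic in $S$. By Lemma 2(c), the nonpositive function $v-G^\gamma$ is subharmonic in $S$.

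If it were negative, (P2) and (5) would give $v\le-c'|t|^{\pi/(2\beta)}$ in a smaller sector. Since $v\le2C|t|^\kappa$ near 0, this contradicts (P3). Thus $v=G^\gamma$ in $S$. Now (4) forces $u^\gamma=G^\gamma$ at the nonreal points of $S$. So $u$ vanishes at interior points of $K$, and $u=G$. ∎

## 5. Nearly Circular Error Graphs

On an analytic Jordan curve, $1-|E_n|^2$ may be exponentially small everywhere, and the preceding count is unavailable. What would a surplus of extreme points imply there?

Let $\Phi^{-1}$ extend univalently to $|w|>\rho$, where $\rho<1$. For the disk, $\rho=0$ and $w=z$. We regard all functions as functions of $w$, let $\|\cdot\|_r$ denote the maximum on $|w|=r$ for any $r>\rho$, and put
$$g^\#(w)=\overline{g(1/\bar w)},\qquad F_n=1-E_nE_n^\#.$$
On the unit circle, $F_n=1-|E_n|^2$. By the maximum principle in $K$, the quantity $\|E_n^\#\|_r=\|E_n\|_{1/r}$ is nonincreasing for $1\le r<1/\rho$.

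We consider radii $R_n$ of two kinds:

- $R_n=R$ is constant, with $1<R<1/\rho$. Put $r_0=\sqrt R$ and $s_0=1/\sqrt R$.
- $K$ is the disk, $R_n\to\infty$ and $\log R_n=o(n)$. Put $r_0=2$ and $s_0=1/2$.

In both cases $s_0R_n\ge r_0$ for large $n$. The following assumption implies regularity by the three circles theorem.

**Growth.** Each $f_n$ is analytic inside $\Gamma_{R_n}$, and $\|E_n\|_{sR_n}\lesssim(sR_n)^n$ for every fixed $s\in(s_0,1)$.

Under this assumption, Lemma 2(a) and (P1) give
$$U_n(\zeta):=\frac1n\log\left|\frac{E_n(R_n\zeta)}{(R_n\zeta)^n}\right|\longrightarrow0\quad\text{in }L^1_{\rm loc}(s_0<|\zeta|<1).\tag{6}$$

We remove the extreme points already accounted for by setting
$$Y_n=\frac{F_n}{\omega_n\omega_n^\#}.$$
This function is holomorphic in $1/R_n<|w|<R_n$, and $Y_n^\#=Y_n$. By Lemma 2(c), for some fixed $\lambda>1$ we have $|\omega_n\omega_n^\#|\approx|w|^n$ uniformly on $r_0\le|w|\le\lambda R_n$.

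**THEOREM 2.** *Assume the growth condition, and suppose that $m_n\ge(1+\theta)n$ throughout the sequence, where $\theta>0$. There is a $c=c(\theta,r_0)>0$ such that*
$$\max_\Gamma\,(1-|E_n|^2)\lesssim R_n^{-(1+c)n}.\tag{7}$$
*Moreover, for every fixed $s\in(s_0,1)$,*
$$\|E_n^\#\|_{sR_n}\lesssim(sR_n)^{-n},\qquad\|Y_n\|_{sR_n}\lesssim s^{cn}R_n^{-n},\qquad\|F_n\|_{sR_n}\lesssim s^{(1+c)n}.\tag{8}$$

*Proof.* The function $Y_n$ has at least $\theta n-1$ zeros on the unit circle. The Green function of $1/r_0<|w|<r_0$ is at least some $g_0>0$ when both arguments lie on that circle. If $Y_n\not\equiv0$, the Poisson–Jensen inequality at a point of the circle where $|Y_n|$ is largest gives
$$\log\|Y_n\|_{r_0}-\log\|Y_n\|_1\ge g_0(\theta n-1).$$
Put $c=g_0\theta/(2\log r_0)$. Since $\log\|Y_n\|_r$ is convex in $\log r$, for large $n$ we obtain
$$\|Y_n\|_{r_1}\le(r_1/r_2)^{cn}\|Y_n\|_{r_2}\qquad(1\le r_1\le r_2,\ r_2\ge r_0),\tag{9}$$
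as far as $Y_n$ is holomorphic. This also holds if $Y_n\equiv0$.

The definition of $F_n$ and the growth condition give
$$\|Y_n\|_{sR_n}\lesssim(sR_n)^{-n}+\|E_n^\#\|_{sR_n}.\tag{10}$$

For an estimate in the other direction, fix $s_0<s'<s''<s<1$. On the annulus $s'R_n\le|w|\le s''R_n$,
$$|E_n^\#|\,\frac{|E_n|}{|w|^n}=\frac{|1-F_n|}{|w|^n}\lesssim(s'R_n)^{-n}+\|Y_n\|_{s''R_n}.$$
Average the logarithm over disks of radius $(s''-s')R_n/2$ centered on the middle circle. By (6), the factor $|E_n|/|w|^n$ contributes $o(n)$. Subharmonicity then bounds $E_n^\#$ on the middle circle, and monotonicity carries the bound out to radius $sR_n$. Using (9) and (10), we find
$$\begin{aligned}\|E_n^\#\|_{sR_n}&\lesssim(s'R_n)^{-n}+\|Y_n\|_{s''R_n}\\&\lesssim(s'R_n)^{-n}+(s''/s)^{cn}\|E_n^\#\|_{sR_n}.\end{aligned}$$
The last term can be absorbed on the left. Letting $s'\to s$ proves the first estimate in (8).

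By (10), we now have $\|Y_n\|_{\tilde sR_n}\lesssim(\tilde sR_n)^{-n}$ for every $\tilde s\in(s_0,1)$. Apply (9) with $r_1=sR_n$ and $r_2=\tilde sR_n$, and let $\tilde s\to1$. This gives the second estimate, and the third follows. Finally, (9) with $r_1=1$ and the bound $\|\omega_n\|\lesssim1$ give (7). ∎

## 6. Degeneracy on the Disk

We can now prove the main result.

**THEOREM 3.** *Let $K$ be the closed unit disk. The best approximations to $f=\sum a_kz^k$ satisfy (1), as $n\to\infty$ through all degrees, in each of the following cases.*

(a) *The function $f$ is entire and not a polynomial, and the numbers $L_n=(\max_{k>n}|a_k|)^{-1/n}$ vary regularly with positive index. That is, for some $0<\sigma<\infty$,*
$$L_{\lfloor tn\rfloor}/L_n\to t^{1/\sigma}\qquad\text{for all }t>0.$$

(b) *The radius of convergence is $R\in(1,\infty)$, and $f$ has a branch point on $|z|=R$.*

(c) *With probability one, when*
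$$f(z)=g(z)+\sum_{k\ge0}\xi_k(z/R)^k.$$
*Here $1<R<\infty$, $g$ is any function analytic in $|z|<R$, and the $\xi_k$ are independent and uniformly distributed in the unit disk.*

*Case (b) also holds for a Jordan domain with analytic boundary, if $f$ has a branch point on $\Gamma_R$ and $R<1/\rho$.*

Because $g$ is arbitrary, (c) says that maximal degeneracy holds for almost every function analytic in $|z|<R$, in the sense of prevalence [8]. In each case we verify the growth condition and show that the conclusions of Theorem 2 cannot hold along an infinite set of degrees.

### 6.1. Entire Functions

Put $b_n=\max_{k>n}|a_k|$ and $R_n=e^{1/\sigma}L_n$, so that $R_n\to\infty$ and $\log R_n=O(\log n)$. By the uniform convergence theorem and Potter's bound [1], $L_k/L_n\sim(k/n)^{1/\sigma}$ uniformly for $n\le k\le Tn$, and $L_k/L_n\ge\frac12(k/n)^{1/(2\sigma)}$ for all $k\ge n$ once $n$ is large.

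For fixed $s>0$ and $t=k/n\in[1,T]$, it follows that
$$b_k(sR_n)^k=\exp\left(nt\left[\log s+\frac{1-\log t}{\sigma}\right]+o(n)\right).$$
For $k>Tn$ these terms are at most $2^{-k}$, provided $T$ is large. The exponent is greatest at $t=\max(1,s^\sigma)$. Thus both the sum and the maximum of the terms with $k\ge n$ are $\approx b_n(sR_n)^ne^{n\chi(s)}$, where
$$\chi(s)=0\quad(s\le1),\qquad\chi(s)=\frac{s^\sigma-1}{\sigma}-\log s\quad(s\ge1).$$

Let $S_n$ be the Taylor section of degree $n$. We have
$$b_n\le h_n\le\|f-S_n\|\le\sum_{k\ge n}b_k\lesssim b_n.$$
For $r\ge1$ this gives $\|S_n-p_n\|_r\lesssim b_nr^n$. Also $\|f-S_n\|_r\le r\sum_{k\ge n}b_kr^k$, while Cauchy's inequalities give $\|f-p_n\|_r\ge b_kr^k$ for $k\ge n$. Therefore
$$\|E_n\|_{sR_n}\approx(sR_n)^ne^{n\chi(s)}.\tag{11}$$
In particular, the growth condition holds.

Suppose $m_n\ge(1+\theta)n$ along a subsequence, and let $1<s<\lambda$. By (8) and monotonicity, $\|E_n^\#\|_{sR_n}\lesssim R_n^{-n}$. Hence $\|Y_n\|_{sR_n}\lesssim R_n^{-n}e^{n\chi(s)}$. For $1<s_1<s$, inequality (9) gives
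$$\|F_n\|_{s_1R_n}\lesssim\exp\bigl(n[(1+c)\log s_1-c\log s+\chi(s)]\bigr).$$
Since $\chi(s)=O((s-1)^2)$, we can choose first $s$ and then $s_1$ so that the bracket is negative. By symmetry and the maximum principle, $F_n\to0$ uniformly on $1\le|z|\le s_1R_n$. Thus $E_n$ has no zeros there for large $n$.

The functions $U_n$ in (6) are now harmonic and uniformly bounded above on $s_0<|\zeta|<s_1$. By (6), Harnack's theorem and the identity theorem, they tend to zero locally uniformly on this whole annulus. This contradicts (11), because $\chi>0$ on $(1,s_1)$. ∎

### 6.2. Branch Points

We treat a general analytic boundary, with $R<1/\rho$. Lemma 1 and (2) give the growth condition with $R_n=R$. Suppose $m_n\ge(1+\theta)n$ along a subsequence. Shrink $\Sigma$ so that it lies over $r_0<|w|<\lambda R$. The function $E_n^\#$ is single-valued near $w_0$, and $Y_n$ continues to $\Sigma$.

Fix $r<R$ close to $R$. Where $|w|\ge r$, we have $|E_n^\#|\lesssim r^{-n}$ by (8), so Lemma 1 gives $|Y_n|\lesssim r^{-n}$ locally uniformly. Where $|w|\le r$, (8) gives $|Y_n|\lesssim R^{-n}$. Letting $r\to R$, we see that a limit $y$ of $n^{-1}\log|R^nY_n|$ is nonpositive on $\Sigma$. By (8) it is negative over $|w|<R$, hence everywhere on $\Sigma$. With $w=w_0(1-t)$, (P2) gives
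$$y\le-c'|t|^\kappa\qquad(t\text{ small},\ |\arg t|\le\pi+\beta/2)\tag{12}$$
for some $\kappa<1$.

Next let $u$ be a limit of $n^{-1}\log|R^nE_n^\#|$ in a full neighborhood of $w_0$. Where $|w|<R$, we have $E_n^\#=(1-F_n)/E_n$ and $F_n\to0$. By (6), $u=\log|R/w|$ there, and so $u(w_0)\ge0$. By (8) and monotonicity,
$$u\le\log^+|R/w|\le2|t|\qquad\text{near }w_0.$$

On the overlap of $\Sigma$, the two branches of $Y_n$ differ by
$$-\frac{(f_+-f_-)E_n^\#}{h_n\,\omega_n\omega_n^\#},$$
and the denominator has modulus $\approx|w/R|^n$. Since $f_+-f_-$ has only isolated zeros, (12) gives $u\le|t|-c'|t|^\kappa$ almost everywhere in a sector about $\arg t=\pi$. This contradicts (P3). ∎

### 6.3. Almost Every Function

We show that excess circularity confines one Taylor coefficient, of index slightly above $2n$, to a small set.

Let $\mathcal F$ consist of the series in (c) with all $|\xi_k|\le1$. Uniformly on $\mathcal F$, the Taylor remainders satisfy $\|f-S_n\|_r\lesssim(r/R)^n$ for $1\le r<R$. Consider any sequence $f_n\in\mathcal F$ with
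$$h_n\ge R^{-n-1}/n.\tag{13}$$
Then $h_n\approx R^{-n}$ and $\|S_n-p_n\|_r\lesssim(r/R)^n$, so the growth condition holds. Because $h_n\ge|a_{n+1}|$, inequality (13) fails with probability at most $n^{-2}$.

Fix $\theta>0$, and call $f$ *$n$-bad* if it satisfies (13) and $m_n\ge(1+\theta)n$. This is a Borel event, since the best approximation depends continuously on $f$. Take $c$ from Theorem 2 and put $k=\lfloor(2+c/2)n\rfloor$.

**Claim.** *For all large $n$, if two $n$-bad members of $\mathcal F$ differ only in $\xi_k$, then their values of $\xi_k$ differ by at most $1/n$.*

By Fubini's theorem, the claim bounds the probability of being $n$-bad by $n^{-2}$. The Borel–Cantelli lemma, applied for $\theta=1,\frac12,\frac13,\dots$, then proves (c).

Suppose the claim fails for infinitely many $n$, with pairs $f,\tilde f$ depending on $n$. Theorem 2 applies to both sequences. We omit the index $n$, work on the unit circle, and write
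$$\tilde E:=\frac{\tilde f-\tilde p}{h}=E+q+\varepsilon z^k,\qquad q\in\mathcal P_n,\qquad\eta:=|\varepsilon|\approx R^{-(1+c/2)n}.$$
We have $|\tilde h/h-1|\le\eta$. By (7),
$$|E|^2=1+O(\delta),\qquad|\tilde E|^2=(\tilde h/h)^2+O(\delta),\qquad\delta\lesssim R^{-(1+c)n}.\tag{14}$$
Fix $r\in(r_0,R)$. By the growth condition and (8), the Taylor coefficients of $E$ satisfy, uniformly in $i$,
$$|e_i|\lesssim r^{-|i-n|}.\tag{15}$$

*Step 1: the real part of $X=q\bar E$ is small.* By (14),
$$2\operatorname{Re}X+|q|^2=|E+q|^2-|E|^2=O(\eta).$$
Integrating and using (3) gives $\int|q|^2d\mu=O(\eta)$. By Lemma 2(b), $M:=\|q\|$ satisfies $M^2\lesssim\eta$. Hence $\|\operatorname{Re}X\|_1\lesssim\eta$.

*Step 2: $M\lesssim\eta$.* Since $X=qE^\#$, estimates (8) and (15) and Step 1 give the following bounds on its Fourier coefficients:
$$|X_j|\lesssim Mr^{-j},\quad|X_{-j}+\overline{X_j}|\lesssim\eta\quad(j\ge0),\qquad|X_{-j}|\lesssim Mr^{n-j}\quad(j>2n).$$
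Put
$$J=\lfloor n/3\rfloor,\qquad Z=\tfrac12X_0+\sum_{j=1}^JX_jz^j,\qquad B=\eta+Mr^{-J}.$$
The bounds imply $\|Z\|\lesssim M$ and
$$\|X-(Z-\bar Z)\|_1\lesssim B.\tag{16}$$

Now $q=XE+q(1-|E|^2)$, so $q$ differs from $(Z-\bar Z)E$ by $\lesssim B$. By (15), the coefficients of $q$ of index below $J$ are therefore $\lesssim B$ in modulus. Only these coefficients contribute negative powers to $q\bar Z$. Thus $q\bar Z$ differs from an element of $\mathcal P_n$ by $\lesssim MB$, and (3) gives
$$\left|\int X\bar Z\,d\mu\right|\lesssim MB.$$
Conjugating and using $\bar X=-X+2\operatorname{Re}X$ gives the same bound for $\int XZ\,d\mu$. Since $|X|=|q|$ on $A_n$, Lemma 2(b) and (16) yield
$$M^2\lesssim\int X\bar X\,d\mu\lesssim MB=M\eta+M^2r^{-J}.$$
The last term can be absorbed, so $M\lesssim\eta$.

*Step 3: one Fourier coefficient cannot cancel.* Put $D=q+\varepsilon z^k$, so that $\|D\|\lesssim\eta$. By (14),
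$$D\bar E+\bar DE=|\tilde E|^2-|E|^2-|D|^2$$
differs from a constant by $\lesssim\delta+\eta^2$.

Since $\sum|e_i|\ge1$, estimate (15) provides an index $i\le(1+c/4)n$ with $|e_i|\gtrsim1$. Let $j=k-i$, so that $j\ge(1+c/4)n-1>n$. The $j$th Fourier coefficient of $D\bar E$ is exactly $\varepsilon\overline{e_i}$. By (15), that of $\bar DE$ has modulus $\lesssim\eta r^{-cn/4}$. Consequently,
$$\eta\lesssim\delta+\eta^2+\eta r^{-cn/4}.$$
Every term on the right is exponentially smaller than $\eta$. This contradiction proves the claim and completes the proof of Theorem 3. ∎

## 7. Discussion of the Assumptions

Could (1) hold for every analytic function, or for regular sequences on every domain? Three examples of classical type show that it cannot.

*Example 1 (poles).* On the disk, the best error for $1/(z-a)$, $|a|>1$, is a multiple of $z^n(1-\bar az)/(z-a)$. It is perfectly circular, so $m_n=\infty$ (cf. [14, Section 6.1]). The branch point in Theorem 3(b) therefore cannot be replaced by an arbitrary singularity.

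*Example 2 (gaps).* Let $f=\sum_jc_jz^{4^j}$ with $c_j>0$, and suppose $4^{l-1}\le n<4^l$. The Taylor remainder attains its maximum modulus exactly at the roots of unity of order dividing $3\cdot4^l$. The uniform measure on these points satisfies (3), so the Taylor section is the best approximation and $m_n>3n$. Taking $c_j=1/(4^j)!$ shows that Theorem 3(a) needs some regularity of the coefficients. It also shows that "almost every" cannot be replaced by "every."

*Example 3 (ellipses).* On the ellipse $z=w+a/w$, $|w|=1$, $0<a<1$, the Chebyshev polynomial of degree $n+1$ is $w^{n+1}+(a/w)^{n+1}$. It has $2n+2$ extreme points, although the sequence is regular. The corner assumption in Theorem 1 thus cannot simply be dropped.

We do not claim that the angle $2\pi/3$ is optimal. Our proof does not cover domains whose corners are all at most this wide, such as squares and narrow sectors. Nor do we determine $m_n$ for fixed functions on noncircular analytic curves when $R\ge1/\rho$.

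## 8. Consequences for the Remez Algorithm

A best approximation is *strongly unique* if, for some $c'>0$,
$$\|f-p_n-q\|\ge h_n+c'\|q\|\qquad\text{for all }q\in\mathcal P_n.$$

**COROLLARY.** *Along any sequence covered by Theorem 1 or 3, the deficiency is*
$$d_n=2n+3-m_n=n+o(n).$$
*For large $n$ the best approximation is not strongly unique. Indeed, there is a real subspace $V_n\subset\mathcal P_n$ of dimension at least $d_n$ such that $\|E_n-tq\|=1+o(t)$ as the real parameter $t\to0$, for each $q\in V_n$.*

*Proof.* The $m_n$ real functionals $q\mapsto\operatorname{Re}(q(z)\overline{E_n(z)})$, $z\in A_n$, are linearly dependent by (3). Their common kernel $V_n$ has dimension at least $(2n+2)-(m_n-1)=d_n$. For $q\in V_n$, consider
$$|E_n-tq|^2=|E_n|^2-2t\operatorname{Re}(q\overline{E_n})+t^2|q|^2.$$
The coefficient of $t$ is arbitrarily small on a sufficiently small neighborhood of $A_n$. Outside that neighborhood, $|E_n|$ is bounded away from 1. Thus $\|E_n-tq\|\le1+o(t)$, and optimality gives $\|E_n-tq\|\ge1$. ∎

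For these problems, the nondegeneracy assumption of [14, Theorem 2] fails at every large degree of the sequence. The Newton system in Tang's extension then involves asymptotically half of the $2n+2$ real unknowns. These are statements about the exact problem. They do not conflict with the fast convergence observed in [14] when the error is circular to machine precision.

## 9. Conclusion

Tang asked how often complex Chebyshev approximation is nondegenerate. On the disk, for almost every function analytic in a larger disk and for the two explicit classes of Theorem 3, it is nondegenerate at only finitely many degrees. The error has $n+o(n)$ extreme points, and they are asymptotically equidistributed. At high degree, a Remez algorithm for such functions must be designed for the degenerate case.
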